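# The Limiting Error Probability for Recovery of Corrupted Labels: Finite Query Testing at Every Query Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrupted $K$-ary labels can be repaired by asking an expert for sums of labeling errors over random subsets of the data. Earlier work on this scheme gives conditions on the leading order of the number of queries. This paper determines the error probability of maximum a posteriori decoding itself, up to a term that vanishes uniformly in the number of queries and in their density. The success probability is the product of a Poisson factor and a Gaussian factor. For $N$ samples, a recursion of fixed depth locates the center of the Gaussian factor to within $o(\sqrt N)$ queries. As a consequence, we characterize exactly the densities at which random queries match the best possible scheme to second order. There is also a range of densities at which they attain the entropy limit but waste polynomially more than $\sqrt N$ queries. The results hold over any finite abelian group and allow the decoder to use the corrupted labels as side information.

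**Keywords:** corrupted label; query testing; MAP decoding; second-order asymptotics; density evolution

**MSC:** 94A15; 60F05

## 1. Introduction

Labels supplied by crowds or automatic classifiers contain mistakes, and checking every label separately is expensive. Seong [1] studied a pooled alternative for $N$ samples and $K$ classes. Each of $M$ queries includes each sample independently with probability $\delta$. The response is the sum, in $\mathbb F_K$, of the labeling errors in the query.

Let $x$ be a true label and $s$ its error. The main result of [1], Theorem 2, states that the error probability of maximum a posteriori (MAP) decoding vanishes when $M/N$ exceeds a certain quotient. Its numerator is essentially the joint entropy $H(x,s)$, and its denominator is at most $\ln K$ when $\delta\le1-1/K$. The accompanying lower bound is $H(s)/\ln K$, so the two bounds do not meet.

Sharper results exist for related matrices. Li, Bassi, and Kieffer [2] obtained matching first-order conditions when the nonzero coefficients are uniformly random. Liu and Effros [3] showed that regular parity-check ensembles with sufficiently large, growing degrees attain the optimal term of order $\sqrt N$. These results do not identify the density needed for second-order optimality, or describe the error probability below that density. This range matters here, because an expert can handle only small queries.

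In this paper, we prove that the MAP error probability satisfies

$$
P_E=1-\exp\!\big(-qN(1-\delta)^M\big)\,\Phi\!\left(\frac{(M-M_*)\ln K}{\sqrt{NV}}\right)+o(1), \tag{1}
$$

uniformly over all $M\ge1$ and $0<\delta\le\delta_0$, for any fixed $\delta_0<1$. Here $q$ is the probability of guessing one label wrongly without queries, $V$ is the variance of the information in one labeling error, and $\Phi$ is the standard normal distribution function. The center $M_*$ is given by (10).

The main difficulty is to locate $M_*$. For queries of logarithmic size, it can exceed the entropy limit by $N^{1-a}$, where $a$ can be arbitrarily small if labeling errors are rare. This shift must be computed to accuracy $o(\sqrt N)$. We do so by showing that, below the threshold, a response can be predicted almost optimally from nearby responses. Each additional level of the neighborhood improves the bound on the entropy error by a power of $N$.

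## 2. Related Work

Compressed sensing over finite fields was studied by Draper and Malekpour [4], by Seong and Lee [5], and in [2]. Tan, Balzano, and Draper [6] showed that sparse measurements suffice for the related problem of rank minimization. Splitting a union bound by Hamming weight, as in our Lemma 1, is standard in this literature. Subgroups create additional obstructions for matrices with entries zero and one, as they do for group codes [7].

For binary labels, Mazumdar and Pal [8] and Pang, Mahdavifar, and Pradhan [9] related XOR queries to sparse source codes. Kim and Chung [10] found first-order limits for noisy XOR queries of constant size. For unrestricted encoders, the Gaussian approximation goes back to Strassen [11]; see [12] for correlated sources. Gaussian scaling laws are also known for iterative decoding on the erasure channel [13].

Gallager [14] observed that sparse checks lose information because their values are biased. Our center $M_*$ refines his bound and is a version of the area threshold of Méasson et al. [15]. Giurgiu, Macris, and Urbanke [16] identified the area and MAP thresholds for a class of binary ensembles of fixed degree. Macris and Vuffray [17] proved the Bethe formula for regular binary codes at high noise. We need accuracy $o(\sqrt N)$ inside the critical window, for degrees that vary with $N$. Our proof draws on the comparison of local and global estimates in [18] and on the high-temperature cavity method [19]. To our knowledge, the law (1) and the density criterion in Corollary 1(c) are new, including for $K=2$.

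## 3. Finite Query-Testing Scheme

### 3.1. Problem Statement

All logarithms are natural. Let $G$ be an abelian group of order $K\ge2$, and let $\mathcal C$ be a finite set. The pairs $(s_i,c_i)$, $1\le i\le N$, are independent, with a fixed, strictly positive law on $G\times\mathcal C$. We regard $s_i$ as a labeling error and $c_i$ as information available to the decoder, such as the corrupted label.

The matrix $\mathbf Q\in\{0,1\}^{M\times N}$ has independent Bernoulli$(\delta)$ entries and is independent of these pairs. The decoder must find $\mathbf s$ from $\mathbf Q$, $\mathbf c$, and $\mathbf y=\mathbf Q\mathbf s$. We assume $0<\delta\le\delta_0<1$ and write $\lambda=N\delta$ for the mean query size.

Let $\pi(a|c)=\Pr(s_1=a\mid c_1=c)$, and define

$$
H=H(s_1|c_1),\qquad R=\frac H{\ln K},\qquad V=\operatorname{Var}\ln\pi(s_1|c_1),\qquad q=1-\mathbb E\max_a\pi(a|c_1).
$$

We assume $R<1$, which is equivalent to $V>0$. For characters $\chi$ of $G$, put

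$$
r_\chi=\mathbb E\big|\mathbb E[\chi(s_1)|c_1]\big|^2,\qquad r=\max_{\chi\ne1}r_\chi,\qquad \rho=\max_{\chi\ne1,\ c}\big|\mathbb E[\chi(s_1)|c_1=c]\big|.
$$

Then $0<r<1$ and $0<\rho<1$. For a subgroup $L$, let $H_L=H(s_1\mid c_1,\,s_1+L)$. Until Theorem 3, we assume

$$
H_L<R\ln|L|\qquad\text{whenever }\{0\}\ne L\ne G. \tag{A}
$$

This covers the model of [1]. There $G=\mathbb F_K$, and $x_i$ and $s_i$ are independent. Each is zero with a probability in $(1/2,1)$ and is otherwise uniform on the nonzero elements. We may take $c_i=x_i+s_i$, or take $c_i=0$ if the decoder ignores the corrupted labels.

To check (A) in both cases, identify $G$ with $\mathbb F_\ell^f$, where $\ell$ is prime. For $f=1$ there is nothing to prove. Otherwise, let $\Delta_j$ be the entropy of the $j$th coordinate of $s_1$ given $c_1$ and the earlier coordinates. The joint law is invariant under automorphisms of $G$, so $\Delta_1\ge\dots\ge\Delta_f$. Given $c_1=0$, all nontrivial characters have the same mean, which lies in $(0,1)$. Two coordinates therefore cannot be conditionally independent, and $\Delta_1>\Delta_2$. If $|L|=\ell^j$ with $0<j<f$, invariance gives $H_L=\Delta_{f-j+1}+\dots+\Delta_f<jH/f$, which is (A).

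Finally, fix a real number $\sigma$ and an integer $t\ge0$ such that

$$
\max\{1,\,0.99/R\}<\sigma<1/R,\qquad (t+1)(1-r)>1/2. \tag{2}
$$

Constants may depend on the label law, $\delta_0$, $\sigma$, and $t$.

### 3.2. Decoding

Write $\pi(\mathbf z)=\prod_i\pi(z_i|c_i)$ and $\iota=-\ln\pi(\mathbf s)$. The MAP decoder maximizes $\pi(\mathbf z)$ subject to $\mathbf Q\mathbf z=\mathbf y$. It minimizes the error probability, regardless of how ties are resolved. On a zero column $i$ of $\mathbf Q$, we let it output a fixed mode of $\pi(\cdot|c_i)$.

Let $\mathbf Q_m$ consist of the first $m$ rows of an unlimited sequence of queries. For $A\subseteq G^N$, define

$$
W_m(A)=K^m\sum_{\mathbf z\in A}\pi(\mathbf z)\,\mathbb 1\{\mathbf Q_m\mathbf z=\mathbf Q_m\mathbf s\},\qquad Z_m=W_m(G^N).
$$

After $m$ responses, $A$ has posterior probability $W_m(A)/Z_m$. Also, $W_m(\{\mathbf s\})=K^me^{-\iota}$.

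The quantity $K^{-m}Z_m$ is the probability of the observed responses given $(\mathbf Q,\mathbf c)$. Hence every law $\nu$ on $G^m$ that depends only on $(\mathbf Q,\mathbf c)$ satisfies $\mathbb E[K^m\nu(y_1,\dots,y_m)/Z_m]\le1$. By Markov's inequality,

$$
\Pr\big(Z_m<e^{-u}K^m\nu(y_1,\dots,y_m)\big)\le e^{-u}. \tag{3}
$$

We may take $\nu$ uniform, or let it follow the true law on the first $m'\le m$ responses and be uniform afterward. These choices give

$$
\Pr(Z_m<e^{-u})\le e^{-u},\qquad \Pr(Z_m<e^{-u}Z_{m'})\le e^{-u}. \tag{4}
$$

### 3.3. Undetected Labeling Errors

For $\mathbf v\in G^N$ of Hamming weight $d$, let $P(\mathbf v)=\Pr(\sum_iQ_{1i}v_i=0)$. With $\kappa=\inf_{0<\delta\le\delta_0}(1-\delta)^{1+1/\delta}>0$, we have

$$
P(\mathbf v)\le e^{-d\delta(1-d\delta)},\qquad P(\mathbf v)\le e^{-\kappa\min\{1,d\delta\}}. \tag{5}
$$

The first bound holds because a query meeting the support exactly once has a nonzero sum. For the second, select $\min\{d,\lceil1/\delta\rceil\}$ support coordinates. Their contribution is zero with probability at least $\kappa$, and nonzero with probability at least $\kappa\min\{1,d\delta\}$. It therefore takes no value with probability above $1-\kappa\min\{1,d\delta\}$. Now condition on the other coordinates.

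**Lemma 1.** *There is $\varepsilon_0>0$ such that the following hold whenever $m\ge RN/2$ and $m\delta\ge0.9\ln N$.*

*(a) With probability $1-O(N^{-2})$, no vector in $\ker\mathbf Q_m$ has weight in $[N^{1/3},\varepsilon_0N]$.*

*(b) With probability $1-o(1)$, every vector in $\ker\mathbf Q_m$ of weight at most $\varepsilon_0N$ is supported on zero columns.*

**Proof of Lemma 1.** Choose $\varepsilon_0$ so that at most $e^{\kappa RN/40}$ vectors have weight at most $\varepsilon_0N$. By (5), each one with $d\delta>0.1$ lies in the kernel with probability at most $e^{-\kappa RN/20}$. These vectors are negligible.

If $d\delta\le0.1$, then $P(\mathbf v)^m\le e^{-0.9dm\delta}\le N^{-0.81d}$. There are at most $(eKN/d)^d$ vectors of weight $d$. Summing over $d\ge N^{1/3}$ proves (a). If $m\delta\ge2\ln N$, the same union bound works for all $d\ge1$ and proves (b).

In the remaining case, $\delta=O(\ln N/N)$. Delete the zero columns from the support of a kernel vector of weight below $N^{1/3}$. If $d\ge1$ columns remain, they contain at least $d$ ones, and no row contains exactly one of these ones. Let $X\sim\operatorname{Bin}(d,\delta)$ and $u=N^{1/4}$. For a fixed set of $d$ columns, this event has probability at most

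$$
u^{-d}\big(\mathbb E[u^X;X\ne1]\big)^m\le u^{-d}\big((1-\delta)^d+(ud\delta)^2\big)^m\le N^{-(1.15-o(1))d},
$$

because $u^2d\delta\to0$. Summing over at most $N^d$ sets for each $d$ proves (b). □

Given $\varepsilon>0$, let $L(\mathbf z)$ be the subgroup generated by the elements occurring more than $\varepsilon N$ times in $\mathbf z-\mathbf s$. Put $A_L=\{\mathbf z:L(\mathbf z)=L\}$, and write $A_0$ for $A_{\{0\}}$. These sets partition $G^N$ and do not depend on $\mathbf Q$. For $\mathbf z\in A_L$, at most $K\varepsilon N$ coordinates of $\mathbf z-\mathbf s$ lie outside $L$.

**Lemma 2.** *There are positive constants $\varepsilon<\varepsilon_0/K$, $\varepsilon_1<1/\sigma-R$, $b$, and $\omega$ with the following properties.*

*(a) Every $\mathbf z\in A_G$ satisfies $KP(\mathbf z-\mathbf s)\le\exp(Ke^{-b\lambda})$.*

*(b) Suppose $\lambda\to\infty$ and $m\le(R+\varepsilon_1)N$. With probability $1-e^{-\Omega(N)}$, we have $W_m(A_L)\le e^{-\omega N}$ for all $\{0\}\ne L\ne G$. If $m\le0.95RN$, this also holds for $L=\{0\}$.*

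**Proof of Lemma 2.** Fourier inversion gives

$$
KP(\mathbf v)=\sum_\chi\prod_i\big(1-\delta+\delta\chi(v_i)\big),
$$

where $|1-\delta+\delta\chi(a)|^2=1-2\delta(1-\delta)(1-\operatorname{Re}\chi(a))$. Take $\mathbf v=\mathbf z-\mathbf s$ with $\mathbf z\in A_L$. Exactly $K/|L|$ characters are trivial on $L$. For every other character, the product has modulus at most $e^{-b\lambda}$, where $b=\varepsilon(1-\delta_0)(1-\cos(2\pi/K))$. Therefore

$$
KP(\mathbf z-\mathbf s)\le\frac K{|L|}\exp(Ke^{-b\lambda}), \tag{6}
$$

which includes (a).

Resetting at most $K\varepsilon N$ coordinates maps $A_L$ into $\mathbf s+L^N$. Counting the choices and using strict positivity gives $\pi(A_L)\le e^{o_\varepsilon(1)N}\pi(\mathbf s+L^N)$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$. Moreover, $-\ln\pi(\mathbf s+L^N)$ is a sum of $N$ independent bounded terms with mean $H-H_L$. Hoeffding's inequality, (6), and Markov's inequality show that, with probability $1-e^{-\Omega(N)}$,

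$$
\ln W_m(A_L)\le m\ln\frac K{|L|}-N(H-H_L)+o_\varepsilon(1)N+mKe^{-b\lambda}. \tag{7}
$$

The first two terms equal $(m-RN)\ln(K/|L|)-N(R\ln|L|-H_L)$. Let $2\omega$ be the minimum of $H/20$ and the gaps in (A). Taking $\varepsilon$ and $\varepsilon_1$ small enough proves (b). □

### 3.4. Predictability of a Response

We describe the neighborhood of a query by random trees with parameters $\lambda$ and $\beta$.

- A *variable tree of depth $0$* is one variable carrying an independent copy of $(s_1,c_1)$.
- A *query tree of depth $k$* is a query joined to the roots of a Poisson$(\lambda)$ number of independent variable trees of depth $k$. Its value $Y$ is the sum of the $s$-labels of those roots.
- A *variable tree of depth $k+1$* is a new variable, carrying an independent pair $(s,c)$, joined to the roots of a Poisson$(\beta)$ number of independent query trees of depth $k$. Each of these queries displays the response $s+Y$.

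The *data* of a tree are its shape, its $c$-labels, and its displayed responses. For a query tree of depth $k$, let $p_k$ be the law of $Y$ given the data, and define

$$
D_k(\lambda,\beta)=\ln K-\mathbb E\,H(p_k).
$$

This quantity is obtained from $k$ steps of density evolution. It is nondecreasing in $\beta$, since increasing $\beta$ adds observations. For a variable tree of depth $k$ with root label $s$, put $u_k(\chi)=\mathbb E[\chi(s)\mid\text{data}]$ and $r_{\chi,k}=\mathbb E|u_k(\chi)|^2$.

Write $\hat p(\chi)=\sum_ap(a)\chi(a)$. Since $\hat p_k(\chi)$ is a product of a Poisson number of independent copies of $u_k(\chi)$,

$$
\mathbb E|\hat p_k(\chi)|^j=\exp\!\big(-\lambda(1-\mathbb E|u_k(\chi)|^j)\big),\qquad j\ge1. \tag{8}
$$

**Lemma 3.** *Put $\theta=e^{-(1-r)\lambda}$. Uniformly over $k\le t$, $\lambda\ge\ln N$, and $0\le\beta\le\lambda$, we have $r_{\chi,k}=r_\chi+O(\lambda\theta)$ and*

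$$
D_k(\lambda,\beta)=\Big(\frac12+o(1)\Big)\sum_{\chi\ne1}e^{-(1-r_\chi)\lambda}. \tag{9}
$$

*If $\lambda\ge\sigma\ln N$, then $\Pr(\|Kp_k-1\|_\infty>N^{-\eta})=O(1/N)$ for every sufficiently small constant $\eta>0$.*

**Proof of Lemma 3.** The first assertion is trivial for $k=0$. Suppose it holds at depth $k$. Bounding relative entropy by chi-square divergence and using (8), we obtain

$$
D_k\le\sum_{\chi\ne1}\mathbb E|\hat p_k(\chi)|^2=O(\theta).
$$

In a variable tree of depth $k+1$, each response next to the root, together with the data below it, carries at most $D_k$ nats about $s$ given $c$. These observations are independent given $(s,c)$, so together they carry at most $\beta D_k$ nats. Orthogonality and Pinsker's inequality give

$$
r_{\chi,k+1}-r_\chi=\mathbb E|u_{k+1}(\chi)-u_0(\chi)|^2\le2\beta D_k=O(\lambda\theta).
$$

This completes the induction. It also shows that $\mathbb E|u_k|^j=\mathbb E|u_0|^j+o(1)$ for each fixed $j$.

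Uniformly over laws $p$ on $G$,

$$
\ln K-H(p)=\frac12\sum_{\chi\ne1}|\hat p(\chi)|^2+O\Big(\sum_{\chi\ne1}|\hat p(\chi)|^3\Big).
$$

For $\chi\ne1$ we have $\mathbb E|u_k(\chi)|^3\le\rho r+o(1)$. By (8), the cubic terms have mean $o(\theta)$, which proves (9).

Finally, choose $j$ with $\sigma(1-2\rho^j)>1$. For $\lambda\ge\sigma\ln N$ and $\chi\ne1$, (8) gives $\mathbb E|\hat p_k(\chi)|^j\le N^{-1-\Omega(1)}$. Apply Markov's inequality and $\|Kp_k-1\|_\infty\le\sum_{\chi\ne1}|\hat p_k(\chi)|$. □

We can now define the center in (1). With $\bar\lambda=\max\{N\delta,\ln N\}$, define $\Lambda$ and $M_*$ by

$$
\Lambda(m)=\int_0^mD_t\big(\bar\lambda,\bar\lambda u/N\big)\,du,\qquad M_*\ln K-\Lambda(M_*)=NH. \tag{10}
$$

By (9), for large $N$ there is a unique solution $M_*\in(0,N)$, and

$$
M_*=RN+(1+o(1))\frac{RN}{2\ln K}\sum_{\chi\ne1}e^{-(1-r_\chi)\bar\lambda}. \tag{11}
$$

## 4. Matching Bounds for Recovery of Corrupted Labels

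Set

$$
\mu=N(1-\delta)^M,\qquad w=\frac{(M-M_*)\ln K}{\sqrt{NV}},\qquad \xi=\frac{\iota-NH}{\sqrt{NV}},\qquad \Lambda_*=\Lambda(M_*).
$$

By (10),

$$
\ln W_M(\{\mathbf s\})=\Lambda_*+\sqrt{NV}\,(w-\xi). \tag{12}
$$

Both bounds rest on the next estimate, which is proved in Section 4.4. The notation $o_P$ refers to convergence in probability.

**Proposition 1.** *If $\lambda\ge\sigma\ln N$ and $M=M_*+O(\sqrt N)$, then*

$$
\ln Z_M\ge\Lambda_*-o_P(\sqrt N),\qquad \ln W_M(A_G)\le\Lambda_*+o_P(\sqrt N).
$$

To prove a bound uniformly in $(M,\delta)$, it suffices to treat sequences along which $\mu\to\mu_\infty\in[0,\infty]$ and $w\to w_\infty\in[-\infty,\infty]$. We pass to further subsequences when needed.

Let $\mathcal E$ be the event that $s_i$ equals the chosen mode on every zero column $i$. Correct MAP decoding requires $\mathcal E$, and

$$
\Pr(\mathcal E)=\big(1-q(1-\delta)^M\big)^N\to e^{-q\mu_\infty}.
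$$

If $\mu_\infty<\infty$, the number of zero columns is bounded in probability. Given their positions, $\mathcal E$ is independent of the pairs on the other columns. Removing the zero columns changes $\xi$ by $o_P(1)$, so the central limit theorem gives

$$
\Pr(\mathcal E,\ \xi\le u)\to e^{-q\mu_\infty}\Phi(u)\qquad(u\in\mathbb R). \tag{13}
$$

### 4.1. Lower Bound

**Theorem 1.** *Under (A), every decoder satisfies*

$$
P_E\ge1-e^{-q\mu}\Phi(w)-o(1),
$$

*uniformly over $M\ge1$ and $0<\delta\le\delta_0$.*

**Proof of Theorem 1.** It suffices to consider MAP decoding. The requirement $\mathcal E$ settles the cases $\mu_\infty=\infty$ and $w_\infty=\infty$. Otherwise, $M\le(R+o(1))N$ and $\mu$ is bounded. This forces $\lambda\ge\sigma\ln N$ for large $N$, since a smaller $\lambda$ would give $\mu\ge N^{1-\sigma R-o(1)}$.

Suppose $w_\infty$ is finite, and fix $u>w_\infty$. By (12) and Proposition 1, outside an event of probability $o(1)$, the inequality $\xi>u$ implies that $\mathbf s$ has posterior probability at most $1/N$. For any decoder, the probability that its output is correct and has posterior probability at most $1/N$ is at most $1/N$. Thus

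$$
1-P_E\le\Pr(\mathcal E,\ \xi\le u)+o(1).
$$

Use (13) and let $u\downarrow w_\infty$.

If $w_\infty=-\infty$, add queries until $w$ tends to an arbitrary finite value $u$. This cannot decrease the optimal success probability, whose limit superior is therefore at most $\Phi(u)$. Let $u\to-\infty$. □

### 4.2. Upper Bound

MAP decoding meets the lower bound. Together, the two theorems establish (1).

**Theorem 2.** *Under (A), MAP decoding satisfies*

$$
P_E\le1-e^{-q\mu}\Phi(w)+o(1),
$$

*uniformly over $M\ge1$ and $0<\delta\le\delta_0$.*

### 4.3. Proof of Theorem 2

We may assume $\mu_\infty<\infty$ and $w_\infty>-\infty$. Then $M\ge RN/2$ for large $N$. Also $M\delta\ge0.9\ln N$: this follows from the boundedness of $\mu$ if $\delta\le N^{-1/2}$, and from $M\ge RN/2$ otherwise.

Let $\mathcal B_m$ be the event that some $\mathbf z\notin A_0$ satisfies $\mathbf Q_m\mathbf z=\mathbf Q_m\mathbf s$ and $\pi(\mathbf z)\ge\pi(\mathbf s)$. These events decrease with $m$, and

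$$
\mathcal B_m\subseteq\Big\{\sum_{L\ne\{0\}}W_m(A_L)\ge W_m(\{\mathbf s\})\Big\}. \tag{14}
$$

Outside $\mathcal B_M$, the MAP output lies in $A_0$. On the event in Lemma 1(b), it then agrees with $\mathbf s$ on every nonzero column. Hence

$$
1-P_E\ge\Pr(\mathcal E\setminus\mathcal B_M)-o(1). \tag{15}
$$

*Case 1: $\lambda$ is bounded.* Every $\mathbf z\notin A_0$ differs from $\mathbf s$ in more than $\varepsilon N$ places. By (5) and $M\lambda\ge0.9N\ln N$,

$$
\Pr(\mathcal B_M)\le K^Ne^{-\kappa M\min\{1,\varepsilon\lambda\}}\to0.
$$

Thus (15) gives $1-P_E\ge e^{-q\mu}-o(1)$, which suffices.

*Case 2: $\lambda\to\infty$ and $\lambda<\sigma\ln N$.* The boundedness of $\mu$ gives $M\ge(1-o(1))N/\sigma$. Thus $M\ge m:=\lfloor(R+\varepsilon_1)N\rfloor$ for large $N$. With probability tending to one, $W_m(\{\mathbf s\})=e^{\Omega(N)}$, while Lemma 2 and Markov's inequality bound the sum in (14) by $e^{o(N)}$. Again $\Pr(\mathcal B_M)\to0$.

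*Case 3: $\lambda\ge\sigma\ln N$.* Fix real numbers $u<u'<w_\infty$, and let $m=\lceil M_*+u'\sqrt{NV}/\ln K\rceil$. Then $m\le M$ for large $N$. By Lemma 2(b), Proposition 1, and $\Lambda_*\ge0$, the logarithm of the sum in (14) is at most $\Lambda_*+o_P(\sqrt N)$. Comparing with (12) at $m$ gives $\Pr(\mathcal B_m,\ \xi\le u)\to0$. Now use (13) and (15), and let $u\uparrow w_\infty$. □

### 4.4. Proof of Proposition 1

If $\lambda>\ln^2N$, then $\Lambda_*=o(1)$, and Lemma 2(a) gives $\mathbb EW_M(A_G)\le1+o(1)$. The proposition follows from Markov's inequality and (4).

Assume from now on that $\sigma\ln N\le\lambda\le\ln^2N$, so that $\theta\le N^{-(1-r)}$. The notation $\tilde O$ hides constant powers of $\ln N$. Fix $\eta<\min\{b,1-r,1/2\}$ as in Lemma 3, and put

$$
M_1=\lfloor M_*-N^{1/2+\eta}\rfloor,\qquad h(m)=\frac N{(M_*-m)^2}\quad(0\le m\le M_1).
$$

The function $h$ is increasing and at least $1/N$.

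A *system $(n,m)$* has $n$ variables, $m$ answered queries, and an unanswered query $m+1$ with value $Y$. All queries have density $\delta$. We consider $N-2t\le n\le N$ and $0\le m\le M_1$, and all estimates are uniform in this range. The proofs of Lemmas 1 and 2 are unaffected by removing boundedly many variables. Distances refer to the bipartite graph that joins each query to its variables.

**Step 1: local neighborhoods.** Let $k\le t$ and $|\beta-m\delta|=\tilde O(1/N)$. The ball of radius $2k+1$ around query $m+1$ can be coupled with a query tree of depth $k$. In the graph of answered queries, the balls of radius $2k$ around variables $1$ and $2$ can be coupled with two independent variable trees of depth $k$. Both couplings fail with probability $\tilde O(1/N)$.

Indeed, by Chernoff's bound, all degrees are at most $\ln^3N$, except with probability smaller than every power of $1/N$. A breadth-first exploration therefore meets $\tilde O(1)$ vertices. Each explored vertex has $\operatorname{Bin}(n-\tilde O(1),\delta)$ or $\operatorname{Bin}(m-\tilde O(1),\delta)$ new neighbors. These laws are within $\tilde O(1/N)$ in total variation of Poisson$(\lambda)$ and Poisson$(\beta)$, respectively. An additional edge between encountered vertices occurs with probability $\tilde O(\delta)=\tilde O(1/N)$.

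The label pairs are independent. Thus, when a coupling succeeds, conditioning on $\mathbf Q$, $\mathbf c$, and the responses inside the balls gives exactly the tree posterior.

**Step 2: a local predictor.** In the graph of the first $j$ queries, let $p^{(j)}$ be the law of $y_j$ given $\mathbf Q$, $\mathbf c$, and the earlier responses within distance $2t$ of query $j$. Replace $p^{(j)}$ by the uniform law if $\|Kp^{(j)}-1\|_\infty>N^{-\eta}$, and also on impossible response histories. Define

$$
T_m=\sum_{j\le m}\ln\big(Kp^{(j)}(y_j)\big).
$$

The product of the predictors is a law on $G^m$, so (3) gives

$$
\Pr(\ln Z_m<T_m-u)\le e^{-u}. \tag{16}
$$

By Step 1 and Lemma 3, the $j$th term of $T_m$ has mean $D_t(\lambda,(j-1)\delta)+\tilde O(1/N)$. Since $D_t$ is bounded and monotone in $\beta$, the sum of these means is $\Lambda(m)+\tilde O(1)$.

Each term has absolute value at most $2N^{-\eta}$ and depends only on a labeled ball of radius $2t+1$. Resampling one row or one pair $(s_i,c_i)$ changes $\tilde O(1)$ terms, provided the degree bound holds before and after. The Efron–Stein inequality [20, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the mean squared changes under such resampling. Therefore

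$$
\mathbb ET_m=\Lambda(m)+\tilde O(1),\qquad \operatorname{Var}T_m=\tilde O(N^{1-2\eta}). \tag{17}
$$

**Step 3: a coarse overlap estimate.** Draw $\mathbf z$ from the posterior in system $(n,m)$, independently of $\mathbf s$ given the observations. Put

$$
X_\chi=\frac1n\sum_{i\le n}\chi(z_i-s_i),\qquad B=\Big\{\mathbf z:\max_\chi|X_\chi-r_\chi|>\ln^{-2}N\Big\}.
$$

We claim that

$$
\Pr(\mathbf z\in B)=O(h(m)). \tag{18}
$$

By (4), we may assume $Z_m\ge\exp(-N^{1/3})$. If $\mathbf z$ is instead drawn from the prior $\pi$, the summands of $X_\chi$ are independent with mean $r_\chi$. Hoeffding's inequality and Lemma 2(a) give

$$
\mathbb EW_m(A_G\cap B)\le\exp\big(O(N^{1-b})-\Omega(N/\ln^4N)\big).
$$

Thus $A_G\cap B$ contributes $o(1/N)$ to (18). By Lemma 2(b), so do the classes with $\{0\}\ne L\ne G$, and so does $A_0$ if $m\le0.95RN$.

It remains to treat $A_0$ when $m>0.95RN$. In this case, (2) gives $m\delta\ge0.9\ln N$. On the event in Lemma 1(a), every solution in $A_0$ is within distance $N^{1/3}$ of $\mathbf s$. By strict positivity, these vectors have total prior mass at most $\exp(\tilde O(N^{1/3}))\pi(\mathbf s)$. Together with (16), this shows that, with probability $1-O(N^{-2})$,

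$$
\ln\frac{W_m(A_0)}{Z_m}\le m\ln K-\iota-T_m+\tilde O(N^{1/3}).
$$

By (17), the variable $m\ln K-\iota-T_m$ has variance $O(N)$. By (9), (10), and (17), its mean is

$$
-(M_*-m)\big(\ln K-O(\theta)\big)+\tilde O(1)\le-\frac{M_*-m}2.
$$

By Chebyshev's inequality, it is at most $-(M_*-m)/4$, except with probability $O(h(m))$. Since $M_*-m\ge\sqrt N$, this proves (18).

**Step 4: from two variables to one response.** Let $\mathcal F$ be generated by $\mathbf Q$, $\mathbf c$, and all $m$ responses. Define $\mathcal F_k\subseteq\mathcal F$ by keeping $\mathbf Q$, $\mathbf c$, and only the responses within distance $2k$ of query $m+1$. Define $\mathcal F'_k$ in the same way using the responses within distance $2k-1$ of variable $1$ or $2$ in the graph of answered queries. Set

$$
g_k(n,m)=H(Y|\mathcal F_k)-H(Y|\mathcal F),\qquad e_k(n,m)=H(s_1,s_2|\mathcal F'_k)-H(s_1,s_2|\mathcal F).
$$

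Both quantities are nonnegative. We show that, for $k\le t$,

$$
g_k(n,m)=\tilde O\big(\theta\,e_k(n,m)+h(m)\big). \tag{19}
$$

Let $p$ and $p'$ be the laws of $Y$ given $\mathcal F$ and $\mathcal F_k$. Then $g_k$ is the mean relative entropy of $p$ with respect to $p'$. By Step 1 and Lemma 3, the $\mathcal F_k$-measurable event $\min_ap'(a)<1/(2K)$ has probability $\tilde O(1/N)$. Its contribution to $g_k$ is at most $\ln K$ times this probability. On its complement, we bound relative entropy by chi-square divergence. Parseval's identity and $p'=\mathbb E[p|\mathcal F_k]$ then give

$$
g_k\le2\sum_{\chi\ne1}\Big(\mathbb E|\hat p(\chi)|^2-\mathbb E|\hat p'(\chi)|^2\Big)+\tilde O(1/N). \tag{20}
$$

Given $\mathcal F$, the vectors $\mathbf z$ and $\mathbf s$ are independent and identically distributed. The last query is independent of $(\mathbf z,\mathbf s)$. Hence

$$
\mathbb E|\hat p(\chi)|^2=\mathbb E\prod_{i\le n}\big(1-\delta+\delta\chi(z_i-s_i)\big)=\mathbb Ee^{-\lambda(1-X_\chi)}+\tilde O(1/N).
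$$

Here each factor differs from $\exp(-\delta(1-\chi(z_i-s_i)))$ by $O(\delta^2)$, and both have modulus at most one. By Step 1 and (8),

$$
\mathbb E|\hat p'(\chi)|^2=e^{-\lambda(1-r_{\chi,k})}+\tilde O(1/N).
$$

Put $U=X_\chi-r_{\chi,k}$. By Lemma 3, $e^{-\lambda(1-r_{\chi,k})}=O(\theta)$, and $|\lambda U|\le2$ outside $B$. Expanding $e^{\lambda U}$ to first order, and using (18) on $B$, bounds each difference in (20) by

$$
\tilde O\big(\theta|\mathbb EU|+\theta\,\mathbb E|U|^2+h(m)\big). \tag{21}
$$

For every function $\varphi(s_1,s_2)$ of modulus at most one, orthogonality and Pinsker's inequality give

$$
0\le\mathbb E\big|\mathbb E[\varphi|\mathcal F]\big|^2-\mathbb E\big|\mathbb E[\varphi|\mathcal F'_k]\big|^2\le2e_k.
$$

Apply this to $\chi(s_1)$ and $\chi(s_1-s_2)$. Exchangeability of the variables and Step 1 yield

$$
\begin{aligned}
\mathbb EX_\chi&=\mathbb E\big|\mathbb E[\chi(s_1)|\mathcal F]\big|^2=r_{\chi,k}+O(e_k)+\tilde O(1/N),\\
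\mathbb E|X_\chi|^2&=\mathbb E\big|\mathbb E[\chi(s_1-s_2)|\mathcal F]\big|^2+O(1/N)=r_{\chi,k}^2+O(e_k)+\tilde O(1/N).
\end{aligned}
$$

Thus both $|\mathbb EU|$ and $\mathbb E|U|^2$ are $O(e_k)+\tilde O(1/N)$. Substitution in (21) proves (19).

**Step 5: from responses to two variables.** For $k<t$ and $n-2\ge N-2t$, we show that

$$
e_{k+1}(n,m)=\tilde O\Big(\max_{m'\le m}g_k(n-2,m')+\frac1N\Big). \tag{22}
$$

Condition on the first two columns of $\mathbf Q$. Let $J$ be the set of answered queries containing variable $1$ or $2$, and put $d=|J|$. The contribution of $d>2\ln^3N$ is negligible. Define $y'_j=\sum_{i\ge3}Q_{ji}s_i$. These are the responses of a Bernoulli system on $n-2$ variables, and $y'_j=y_j$ for $j\notin J$.

Let $\mathcal G$ be generated by $\mathbf Q$, $\mathbf c$, and the responses outside $J$. Let $\mathcal G'\subseteq\mathcal G$ keep only those responses within distance $2k+1$ of variable $1$ or $2$. Adding $\mathbf y_J$ to $\mathcal G$ and $\mathcal G'$ produces $\mathcal F$ and $\mathcal F'_{k+1}$. With $S=(s_1,s_2)$, the entropy difference defining $e_{k+1}$ is

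$$
\begin{aligned}
I(S;\mathcal G\mid\mathcal G',\mathbf y_J)&\le I(S,\mathbf y_J;\mathcal G\mid\mathcal G')\\
&=I(S,\mathbf y'_J;\mathcal G\mid\mathcal G')\\
&=H(\mathbf y'_J|\mathcal G')-H(\mathbf y'_J|\mathcal G).
\end{aligned}
$$

The last equality holds because $S$ is independent of $\mathbf y'$ given $(\mathbf Q,\mathbf c)$.

For $j\in J$, delete variables $1,2$ and the other queries in $J$. This leaves a system $(n-2,m-d)$ with $j$ as its unanswered query. All its responses within distance $2k$ of $j$ are included in $\mathcal G'$. Subadditivity and Step 1 give

$$
H(\mathbf y'_J|\mathcal G')\le d\big(\ln K-D_k(\lambda,m\delta)\big)+\tilde O(1/N).
$$

On the other hand, reveal the coordinates of $\mathbf y'_J$ one at a time. The chain rule, the definition of $g_k$, and Step 1 give

$$
H(\mathbf y'_J|\mathcal G)=\sum_{l=0}^{d-1}\Big(\ln K-D_k(\lambda,m\delta)-g_k(n-2,m-d+l)\Big)+\tilde O(1/N).
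$$

In both displays we may use $\beta=m\delta$, since $d\delta=\tilde O(1/N)$. Subtracting and averaging over the first two columns proves (22).

**Step 6: summing the entropies.** Start from $e_0\le2\ln K$ and apply (19) and (22) alternately. By induction, $g_k(n,m)=\tilde O(\theta^{k+1}+h(m))$ whenever $n\ge N-2(t-k)$. Take $k=t$ and $n=N$. The chain rule, Step 1, and (17) give

$$
\begin{aligned}
\mathbb E[\ln Z_{M_1}-T_{M_1}]&=\sum_{m<M_1}g_t(N,m)+\tilde O(1)\\
&=\tilde O\big(N\theta^{t+1}+N^{1/2-\eta}\big)=o(\sqrt N),
\end{aligned}
$$

where the last step uses (2). By (16), the negative part of $\ln Z_{M_1}-T_{M_1}$ has mean at most one. Thus its absolute value has mean $o(\sqrt N)$. Also,

$$
\Lambda_*-\Lambda(M_1)=O(\theta N^{1/2+\eta})=o(\sqrt N).
$$

Combining these facts with (17), we obtain

$$
\ln Z_{M_1}=\Lambda_*+o_P(\sqrt N). \tag{23}
$$

The first assertion of the proposition follows from (23) and (4). For the second, Lemma 2(a) gives

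$$
\mathbb E\big[W_M(A_G)\mid\mathbf s,\mathbf c,\mathbf Q_{M_1}\big]\le Z_{M_1}\exp\big((M-M_1)Ke^{-b\lambda}\big).
$$

The exponent is $O(N^{1/2+\eta-b})=o(\sqrt N)$. Markov's inequality and (23) complete the proof. □

### 4.5. Discussion

**The number of queries.** Fix $\alpha\in(0,1)$, and let $M_\alpha$ be the least $M$ for which the MAP error probability is at most $\alpha$. The classical benchmark [11,12] is

$$
M_\alpha^{\mathrm{opt}}=\frac{NH+\sqrt{NV}\,\Phi^{-1}(1-\alpha)}{\ln K}.
$$

Every scheme with $K$-ary responses, even an adaptive or nonlinear one, needs $M_\alpha^{\mathrm{opt}}-o(\sqrt N)$ queries. Indeed, once $\mathbf c$ and its randomness are fixed, it has at most $K^M$ possible outputs. Its success probability is therefore at most $\Pr(\iota\le M\ln K+\ln N)+1/N$.

**Corollary 1.** *Assume (A), and let $\delta=\delta_N\in(0,\delta_0]$ be arbitrary.*

*(a) $M_\alpha=(1+o(1))\max\{RN,\ \delta^{-1}\ln N\}$.*

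*(b) If $R\lambda-\ln N\to\infty$, then $M_\alpha=M_\alpha^{\mathrm{opt}}+(M_*-RN)+o(\sqrt N)$.*

*(c) $M_\alpha=M_\alpha^{\mathrm{opt}}+o(\sqrt N)$ if and only if*

$$
R\lambda-\ln N\to\infty\qquad\text{and}\qquad 2(1-r)\lambda-\ln N\to\infty. \tag{24}
$$

**Proof of Corollary 1.** The Gaussian factor in (1) passes from zero to one at $M\sim RN$. The Poisson factor does so at $M\sim\ln N/|\ln(1-\delta)|$. This last quantity is asymptotic to $\delta^{-1}\ln N$ if $\delta\le N^{-1/2}$, and both are $o(N)$ otherwise. This proves (a).

Under the hypothesis of (b), $\mu\to0$ whenever $M=M_*+O(\sqrt N)$. Inverting the Gaussian factor proves (b). By (11), $M_*-RN$ has order $Ne^{-(1-r)\lambda}$ when $\lambda\ge\ln N$, so (24) is sufficient in (c).

Conversely, suppose $M_\alpha=M_\alpha^{\mathrm{opt}}+o(\sqrt N)$. Since $M_*\ge RN$, the Gaussian factor at $M_\alpha$ is at most $1-\alpha+o(1)$. The product of the two factors is at least $1-\alpha-o(1)$. Hence $\mu\to0$ and $M_*-RN=o(\sqrt N)$. Along any subsequence with $\lambda=O(\ln N)$, we have $\ln\mu=\ln N-R\lambda+o(1)$. This gives the first condition in (24), and (11) then gives the second. □

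In the model of [1] with $c_i=x_i+s_i$, we have $H(x_1,s_1)=H+H(c_1)$. At fixed $\delta\le1-1/K$, part (a) therefore lowers the sufficient number of queries in [1] by $(1+o(1))NH(c_1)/\ln K$, and no further first-order saving is possible.

**Rare errors.** Take $K=2$, no side information, and $\Pr(s_1=1)=q<1/2$. Then $R$ is the binary entropy of $q$ in bits, and $1-r=4q(1-q)$. The second condition in (24) is the stricter one when $8q(1-q)<R$, that is, for $q$ below approximately $0.0112$. For example, let $q=10^{-3}$ and $\lambda=100\ln N$. Then $M_\alpha\sim RN$, but $M_\alpha-M_\alpha^{\mathrm{opt}}$ has order $N^{0.6004}$.

**The role of the depth.** Using depth zero in (10) gives $NH/(\ln K-D_0)$, which is Gallager's bound for Poisson query sizes. This is not always an accurate enough center. In the binary setting above, (8) and the power series for binary entropy give

$$
D_t=\sum_{j\ge1}\frac{\exp\big(-\lambda(1-\mathbb Eu_t^{2j})\big)}{2j(2j-1)}.
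$$

Applying Jensen's inequality to each term, we get $D_t-D_0\ge\frac12\lambda\theta\operatorname{Var}u_t$.

For $t\ge1$, select one query at the root of a variable tree, if there is one. If it has $d$ other variables and response $y$, put $\varphi=\rho^d((-1)^y-\rho^{d+1})$, where $\rho=1-2q$. If there is no such query, put $\varphi=0$. Then

$$
\mathbb E\varphi=0,\qquad \mathbb E[(-1)^s\varphi]=(1-e^{-\beta})(1-r)\theta,\qquad \mathbb E\varphi^2\le(1-e^{-\beta})\theta.
$$

By Cauchy–Schwarz, $\operatorname{Var}u_t\ge(1-e^{-\beta})(1-r)^2\theta$. For $\lambda\ge\ln N$, it follows that $M_*$ exceeds the depth-zero value by $\Omega(N\lambda\theta^2)$. This is much larger than $\sqrt N$ when $(1-r)\lambda\le\frac14\ln N$. Such densities are compatible with Corollary 1(b) whenever $16q(1-q)<R$, for example when $q=10^{-5}$.

**Other label laws.** If (A) fails, the hardest part of the problem lies within a subgroup. Suppose that $H_L/\ln|L|$ has a unique maximizer $L_*$ among the nonzero subgroups, with maximum $R'<1$. Write $s_i=a_i+s'_i$, where $a_i$ is a fixed representative of the coset $s_i+L_*$ and $s'_i\in L_*$. The *reduced problem* has labels $s'_i$ and side information $(c_i,a_i)$. It satisfies (A). Denote its parameters by primes.

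**Theorem 3.** *Under these assumptions, MAP decoding in the original problem satisfies*

$$
P_E=1-\exp\!\big(-qN(1-\delta)^M\big)\,\Phi\!\left(\frac{(M-M'_*)\ln|L_*|}{\sqrt{NV'}}\right)+o(1),
$$

*uniformly over $M\ge1$ and $0<\delta\le\delta_0$. Here $q$ is the parameter of the original problem.*

**Proof of Theorem 3.** Keep the original event $\mathcal E$. Relation (13) remains valid with $\xi'$ in place of $\xi$. A decoder for the original problem also gives a decoder for the reduced problem. The proof of Theorem 1, applied to the reduced posterior, therefore gives the lower bound on $P_E$.

For the upper bound, we may assume that $\mu$ is bounded and $M\ge M'_*-O(\sqrt N)$. If $\lambda$ is bounded, Case 1 of Section 4.3 applies directly. Suppose $\lambda\to\infty$. Take the MAP output and reset its zero-column coordinates to those of $\mathbf s$. The resulting vector $\mathbf z$ satisfies $\mathbf Q\mathbf z=\mathbf Q\mathbf s$ and $\pi(\mathbf z)\ge\pi(\mathbf s)$, because the maximization separates over zero and nonzero columns.

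Inequality (7) does not use (A). Apply it with $m=\min\{M,N\}$ and small $\varepsilon$. For $L\notin\{\{0\},L_*\}$, we have $H_L<R'\ln|L|$, so $W_m(A_L)/W_m(\{\mathbf s\})\to0$ in probability. Thus $\mathbf z\in A_0\cup A_{L_*}$ with probability tending to one.

The image of $\mathbf z-\mathbf s$ in $(G/L_*)^N$ is then a kernel vector of weight at most $K\varepsilon N$ that vanishes on the zero columns. Lemma 1 holds over any finite abelian group, with any positive constant in place of $R$. For small $\varepsilon$, it shows that this image is zero with probability tending to one.

Hence $\mathbf z-\mathbf a$ solves the reduced system, is at least as likely as $\mathbf s'$, and agrees with $\mathbf s'$ on the zero columns. Outside the reduced event $\mathcal B'_M$, Lemma 1(b) forces $\mathbf z=\mathbf s$. This gives (15) with $\mathcal B'_M$ in place of $\mathcal B_M$, and Cases 2 and 3 of Section 4.3 finish the proof. □

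Theorem 3 covers Lebesgue-almost every label law. The ratios $H_L/\ln|L|$ are nonconstant real-analytic functions on the open simplex. They are pairwise distinct, as one sees near a law for which $s_1$ is independent of $c_1$ and uniform on a subgroup. Ties, and ratios equal to one, therefore occur only on a null set.

## 5. Conclusions

We determined the limiting error probability of finite query testing, uniformly in the number of queries and over all densities bounded away from one. Samples omitted from every query produce a Poisson factor. Fluctuations in the information content of the labeling errors produce a Gaussian factor, whose center is shifted by the predictability of the responses. This gives an exact criterion for random queries to be optimal to second order.

The results concern a fixed label law, exact responses, and a decoder with unrestricted computation. They do not provide a rate for the error term in (1), or cover laws with several maximizing subgroups. These questions, together with efficient decoding, remain for future work.
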